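# Optimality implies differentiability: on the smoothness of the optimal value function in reinforcement learning and optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value function of a smooth control system can be nowhere differentiable. General results give only Hölder continuity, with an exponent that tends to zero as the discount factor tends to one. We show that optimization generically removes this roughness. Consider smooth deterministic systems with actions in a box, locally invertible in discrete time or control-affine in continuous time. For a generic such system, the *optimal* value function is differentiable almost everywhere and of locally bounded variation, for every $C^2$ reward and every discount factor. Its modulus of continuity, averaged over the states, is linear. One scalar action suffices in any dimension, and no concavity or stability is assumed. Examples show that genericity cannot be replaced by controllability and that a second derivative need not exist.

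## I. Introduction

An agent in state $x$ chooses an action $a$, receives a reward $r(x,a)$ and moves to $\Phi(x,a)$. Given a discount factor $\gamma\in(0,1)$, the best it can achieve is the *optimal value*

$$v(x)=\sup_{a_0,a_1,\dots}\sum_{n=0}^\infty\gamma^n r(x_n,a_n),\qquad x_0=x,\quad x_{n+1}=\Phi(x_n,a_n).\tag{1}$$

Actor-critic methods such as [2] aim at the state-action value $q(x,a)=r(x,a)+\gamma v(\Phi(x,a))$ and differentiate their approximations of it. In continuous time, the optimal feedback is written in terms of $\nabla v$. One would like to know whether these derivatives exist.

For a *fixed* policy, Harder and Peitz [1] give a discouraging answer. If trajectories separate at rate $L>1/\gamma$, the value function is Hölder continuous with exponent

$$\beta=\ln(1/\gamma)/\ln L,$$

and this is sharp. Their leading example, taken from [3], has states and actions in $[0,1]$, dynamics $\Phi(x,a)=4ax(1-x)$ and reward $r(x,a)=x$. For $\gamma\ge\frac12$, the value of the policy $a\equiv1$ is nowhere differentiable. They recover differentiability by adding noise to the state. The optimal value of the same problem needs no noise:

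**Proposition 1.** *In this example, $v$ has bounded variation for every $\gamma\in(0,1)$.*

*Proof.* Bellman's equation reads $v(x)-x=\gamma\sup\{v(y):0\le y\le4x(1-x)\}$. The right side is monotone on $[0,\frac12]$ and on $[\frac12,1]$. ∎

This argument uses a single action to control a single state variable. Our main result is that the phenomenon persists when there are arbitrarily many unstable directions and only one bounded action. Let $W_v(x,\delta)$ be the oscillation of $v$ on the ball of radius $\delta$ around $x$. Systems, rewards and genericity are specified in Section II.

**Theorem 1.** *Fix any state dimension and any positive action dimension, in discrete or continuous time. For a generic system, the following holds for every reward $r$ with $\|r\|_{C^2}<\infty$ and every $\gamma\in(0,1)$. The optimal value function is differentiable almost everywhere, and for every compact set $K$,*

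$$\int_K W_v(x,\delta)\,dx\le C\,\frac{\|r\|_{C^2}}{1-\gamma}\,\delta\qquad\text{for all }\delta>0,\tag{2}$$

*where $C$ depends only on the system and on $K$.*

So the modulus $\delta^\beta$ becomes $\delta$ on average, and the threshold $\gamma L=1$ disappears. The reason is that an agent at a nearby state can steer onto a given trajectory and then follow it. Bounded actions prevent this from some directions. We show that it is always possible from an open *cone* of directions, at a loss proportional to the distance, and that this suffices.

To our knowledge, Hölder continuity was the only general regularity result for (1) with $\gamma L>1$; see [1], [4]–[6] and, recently, [7], [8]. The envelope theorems of [9], [10] assume concavity, and the semiconcavity theorem of [11] excludes singular optimal trajectories. Steering to a common endpoint is a standard device in that literature. Bounded variation is known for classes of non-Lipschitz minimum-time and exit-time functions [12], [13], and almost everywhere differentiability is known for generic sub-Riemannian distances [14]. Those problems end at a prescribed target. In (1) the terminal datum is $v$ itself, so we must allow arbitrary terminal data, as well as singular and saturated trajectories.

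Interior cones were used to bound perimeters in [15]. Our genericity argument follows the strategy of [16]–[18], which is to differentiate the identities satisfied by singular trajectories and count conditions on jets. The generic corank-one property of nonconstant singular trajectories is due to these works, and the symplectic view of the second variation is that of [19]. We give a self-contained argument because we also need discrete time, action constraints and equilibria.

*Organization.* Section II introduces a nondegeneracy condition on the dynamics. Section III shows that it implies the conclusions of Theorem 1, and Section IV discusses sharpness. Section V proves that generic systems are nondegenerate.

## II. Definitions

The state space is $S=\mathbb T^{d_1}\times\mathbb R^{d_2}$, of dimension $d=d_1+d_2\ge1$, and the action space is $A=[-1,1]^m$ with $m\ge1$. Covectors are written as rows. For bounded $V:S\to\mathbb R$ we put $\operatorname{osc}V=\sup V-\inf V$ and

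$$W_V(x,\delta)=\sup\{|V(y)-V(y')|:y,y'\in B(x,\delta)\}.$$

The ball is open, so $W_V$ is lower semicontinuous in $x$. A *control* is a sequence, or a measurable function of time, with values in $A$.

**Definition 1.** A *discrete-time system* is a smooth map $\Phi:S\times\mathbb R^m\to S$ such that $\partial_x\Phi$ is invertible on $S\times A$. A *continuous-time system* is an equation

$$\dot x=f(x,a)=f_0(x)+\sum_{i=1}^m a_if_i(x)$$

with smooth $f_i$, whose solutions exist for all $t\ge0$ under every control. A property is *generic* if it holds for all systems in a residual subset of the smooth maps $\Phi$, respectively tuples $(f_0,\dots,f_m)$, with the Whitney $C^\infty$ topology.

Invertibility of $\partial_x\Phi$ is an open condition, satisfied by sampled differential equations and by expanding maps. Linear growth of the $f_i$, which guarantees existence of solutions, is also open.

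Fix a finite horizon $\tau$. A *trajectory* $(x,u)$ consists of an initial state and a control up to time $\tau$. Its endpoint is denoted $x_\tau$. For a variation $w$ of the control that is small in the supremum norm, let $Y(w)$ be the unique state near $x$ from which $u+w$ leads to $x_\tau$. Here $u+w$ may leave $A$. We call $Y$ the *steering map*. It is smooth, and $Y(0)=x$.

In discrete time, $w$ is *free* if it vanishes in every coordinate in which $u$ equals $\pm1$. In continuous time, let $\mathcal H\subset\mathbb R^m$ be the union of the finitely many affine hyperplanes spanned by vertices of $A$. For $m=1$ this is $\{\pm1\}$. Then $w$ is *free* if it vanishes outside a set of times on which $u$ keeps a positive distance from $\mathcal H$. Free variations form a vector space.

**Definition 2.** A $C^2$ map $X$ into $\mathbb R^d$ has a *fold* at $0$ if $DX(0)$ has rank $d-1$ and

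$$D^2X(0)[w,w]\notin\operatorname{range}DX(0)\quad\text{for some }w\in\ker DX(0).$$

A trajectory is *regular* if $DY(0)$ is onto, and *singular* otherwise. It is *folded* if the restriction of $Y$ to the free variations has a fold at $0$. A system is *nondegenerate* with horizon $\tau$ if every trajectory is regular or folded.

**Example 1.** A trajectory is regular exactly when the linearized system along it is controllable. This holds for all trajectories of $\ddot y=\phi(y,\dot y)+B(y)a$ with $B$ invertible. It also holds, with $\tau=2$, for the controlled Hénon map $(x_1,x_2)\mapsto(1-1.4x_1^2+x_2+\varepsilon a,\ 0.3x_1)$, however small $\varepsilon\ne0$ is.

**Setting 1.** We are given a system, a discount factor $\gamma\in(0,1)$, and a reward $r\in C^2(S\times A)$ that is bounded together with its first two derivatives. For bounded $g:S\to\mathbb R$, the *Bellman operator* is

$$\mathcal B_\tau g(x)=\sup_uJ(x,u),\qquad J(x,u)=\sum_{n<\tau}\gamma^nr(x_n,u_n)+\gamma^\tau g(x_\tau).$$

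In continuous time, the sums here and in (1) are replaced by integrals. In both cases $v=\mathcal B_\tau v$ and $|v|\le\sup|r|/(1-\gamma)$.

## III. Differentiability of the optimal value function

For a nondegenerate system, the Bellman operator smooths every bounded function.

**Theorem 2.** *Assume Setting 1, and let the system be nondegenerate with horizon $\tau$. For every bounded $g$, the function $V=\mathcal B_\tau g$ is differentiable almost everywhere, and for compact $K$,*

$$\int_KW_V(x,\delta)\,dx\le C\big(\|r\|_{C^2}+\operatorname{osc}V\big)\,\delta\qquad\text{for all }\delta>0.$$

*The constant $C$ does not depend on $r$, $\gamma$ or $g$.*

We need two lemmas. The first produces cones. At a fold, a displacement $h$ may require a change of control of size $|h|^{1/2}$. There are then two solutions, and one of them loses only $O(|h|)$ of reward.

**Lemma 1.** *Let $\bar X:[-\varepsilon,\varepsilon]^d\to\mathbb R^d$ be $C^2$. Suppose that either $D\bar X(0)$ is invertible and $\Theta=[0,\varepsilon]^d$, or $\bar X$ has a fold at $0$ and $\Theta=[-\varepsilon,\varepsilon]^d$. Then there are a nonempty open convex cone $\Gamma$, constants $\rho,C>0$ and a $C^2$-neighborhood $\mathcal U$ of $\bar X$ with the following property. For all $X\in\mathcal U$, $R\in C^2(\Theta)$ and $h\in\Gamma$ with $|h|<\rho$, some $\theta\in\Theta$ satisfies*

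$$X(\theta)=X(0)+h,\qquad R(\theta)\ge R(0)-C\|R\|_{C^2}|h|.$$

*Proof.* We may assume $X(0)=\bar X(0)=0$. In the first case, make a linear change in the target so that $D\bar X(0)=I$. For small $\mathcal U$ and $\rho$, the local inverse of $X$ satisfies $|\theta(h)-h|\le|h|/(2\sqrt d)$. The cone $\Gamma=\{h:h_i>|h|/(2\sqrt d)\text{ for all }i\}$ has the required property.

In the second case, choose linear coordinates $\theta=(s,t)\in\mathbb R^{d-1}\times\mathbb R$, and linear coordinates in the target, such that $D\bar X(0)(s,t)=(s,0)$ and $\partial_t^2\bar X_d(0)=2$. Replace $s$ by the first $d-1$ components of $X$. By the inverse function theorem, this change of coordinates is defined on a fixed neighborhood of $0$ and depends continuously on $X$ in $C^2$. Now $X(s,t)=(s,y(s,t))$.

Choosing first $c\in(0,1)$ and then $\mathcal U$ small, we obtain

$$\partial_t^2y\ge1\ \text{ and }\ |\partial_sy|\le1\quad\text{for }|s|,|t|\le c,\qquad|\partial_ty(0,0)|\le c/4.$$

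Hence $y(0,\pm c)\ge c^2/4$. Let $h=(s,\eta)$ with $|s|<\eta<c^2/8$. Then $y(s,0)<\eta<y(s,\pm c)$, so there are $t_-<0<t_+$ with $X(s,t_\pm)=h$.

Let $\Lambda\le C\|R\|_{C^2}$ bound the first two derivatives of $R$ in the new coordinates. The function $t\mapsto R(s,t)+\Lambda y(s,t)$ is convex. At one of the points $t_\pm$ it is therefore at least its value at $0$. At that point,

$$R(s,t)\ge R(s,0)+\Lambda\big(y(s,0)-\eta\big)\ge R(0,0)-3\Lambda|h|.\qquad∎$$

The second lemma turns cones into monotonicity, as in Proposition 1. We use the fact that a function on $\mathbb R^d$ that is nondecreasing in each variable is measurable and differentiable almost everywhere [20].

**Lemma 2.** *Let $V$ be bounded on a ball $B=B(x_0,2\rho)\subset\mathbb R^d$, and let $\Gamma_1,\dots,\Gamma_k$ be nonempty open convex cones. Suppose that each $x\in B$ has an index $j$ such that*

$$V(y)\ge V(x)-\Lambda|y-x|\qquad\text{for all }y\in B\cap(x+\Gamma_j).\tag{3}$$

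*Then $V$ is differentiable almost everywhere in $B$. For $\delta<\rho$,*

$$\int_{B(x_0,\rho)}W_V(x,\delta)\,dx\le C(\Lambda+\operatorname{osc}V)\,\delta,$$

*where $C$ depends only on $\rho$ and the cones.*

*Proof.* Let $B_j$ be the set of $x\in B$ satisfying (3). For $y\in\mathbb R^d$, let $V_j(y)$ be the supremum of $\inf_BV$ and of all numbers

$$V(x)-\Lambda|y-x|,\qquad x\in B_j,\quad y-x\in\Gamma_j\cup\{0\}.$$

Then $\operatorname{osc}V_j\le\operatorname{osc}V$ and $V=\max_jV_j$ on $B$. Convexity of $\Gamma_j$ gives $V_j(y+h)\ge V_j(y)-\Lambda|h|$ for $h\in\Gamma_j$.

Choose a basis of unit vectors $e_1,\dots,e_d\in\Gamma_j$ and the linear form $\ell$ with $\ell(e_i)=1$. Then $U_j=V_j+\Lambda\ell$ is nondecreasing along each $e_i$. So each $V_j$ is differentiable almost everywhere. By the density theorem, $\nabla V_i=\nabla V_j$ almost everywhere on $\{V_i=V_j\}$. Hence the maximum is differentiable almost everywhere.

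With $e=\sum e_i$ and $c$ depending on the basis, monotonicity gives

$$W_{U_j}(x,\delta)\le U_j(x+c\delta e)-U_j(x-c\delta e).$$

Along each line parallel to $e$, the integral of the right side telescopes. Its integral over $B(x_0,\rho)$ is thus at most $C(\Lambda+\operatorname{osc}V)\delta$. It remains to use $W_V\le\sum_jW_{U_j}+C\Lambda\delta$. ∎

*Proof of Theorem 2.* Let $K'$ be a compact neighborhood of $K$. For every trajectory $(x,u)$ with $x\in K'$, we construct trajectories $(X(\theta),u^\theta)$ with the same endpoint, where $\theta\in\mathbb R^d$ is small and $(X(0),u^0)=(x,u)$. Let $R(\theta)$ be their discounted reward up to time $\tau$. The construction does not depend on $r,\gamma,g$ and has three properties:

1. $X$ lies in one of finitely many neighborhoods $\mathcal U_j$ given by Lemma 1.
2. $u^\theta$ takes values in $A$ for $\theta$ in the corresponding set $\Theta$.
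3. $\|R\|_{C^2(\Theta)}\le C\|r\|_{C^2}$.

Given these, Lemma 1 yields $V(x+h)\ge J(x,u)-C\|r\|_{C^2}|h|$ for $h\in\Gamma_j$ with $|h|<\rho_j$. Take a maximizing sequence of controls along which $j$ is constant. This proves (3) on small balls covering $K$, and Lemma 2 gives the theorem for small $\delta$. For larger $\delta$ the estimate is trivial.

*Discrete time.* Fix $(\bar x,\bar u)\in K'\times A^\tau$. If it is regular, choose coordinate vectors $w_1,\dots,w_d$ with independent images under $DY(0)$, with signs pointing into $A^\tau$. Otherwise choose free $w_1,\dots,w_d$ such that $\theta\mapsto Y(\sum\theta_jw_j)$ has a fold. For $(x,u)$ near $(\bar x,\bar u)$, put $u^\theta=u+\sum\theta_jw_j$. The resulting $X$ depends continuously on $(x,u)$ in $C^2$. The three properties follow for small $\varepsilon$, by compactness of $K'\times A^\tau$.

*Continuous time.* Controls are now only weakly compact, and an interior control can be a weak limit of bang-bang controls. We therefore vary the clock as well as the action.

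A *relaxed control* is a measurable family $\mu=(\mu_t)_{0\le t\le\tau}$ of probability measures on $A$. Call $\psi(t,a)$ a *test function* if it is bounded, measurable in $t$ and continuous in $a$. The relaxed controls are compact in the topology generated by the maps $\mu\mapsto\iint\psi\,d\mu_t\,dt$ [21]. An ordinary control corresponds to $\mu_t=\delta_{u(t)}$. Each $\mu$ drives the system in the same way as its mean.

Take test functions $\psi_j$ with values in $\mathbb R$ and $\eta_j$ with values in $\mathbb R^m$, for $j=1,\dots,d$. Put $\psi_\theta=\sum\theta_j\psi_j$, $\eta_\theta=\sum\theta_j\eta_j$ and

$$\sigma_\theta(t,a)=1+\psi_\theta(t,a)-\frac1\tau\iint\psi_\theta\,d\mu_s\,ds.$$

Define $X_{x,\mu}(\theta)=y(0)$ by solving backward

$$\dot y=\int\sigma_\theta(t,a)\,f\big(y,a+\eta_\theta(t,a)\big)\,d\mu_t(a),\qquad y(\tau)=x_\tau.\tag{4}$$

The right side is $\sum_{i=0}^mc_i(t,\theta)f_i(y)$, where the $c_i$ are polynomials of degree at most two in $\theta$. Their coefficients are uniformly bounded and depend weak-$*$ continuously on $\mu$. Hence, on a small cube, $X_{x,\mu}(\theta)$ is continuous in $(x,\mu)$, and Gronwall's inequality bounds the $\theta$-derivatives of $y$ up to order three uniformly. By Arzelà–Ascoli, $(x,\mu)\mapsto X_{x,\mu}$ is continuous into $C^2$.

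For an ordinary control $u$ and small $\theta$, the clock $\chi(t)=\int_0^t\sigma_\theta(s,u(s))\,ds$ is a bi-Lipschitz bijection of $[0,\tau]$. The curve $y\circ\chi^{-1}$ solves the system with control $u^\theta=(u+\eta_\theta(\cdot,u))\circ\chi^{-1}$, and

$$R(\theta)=\int_0^\tau\gamma^{\chi(t)}\,\sigma_\theta(t,u)\;r\big(y,u+\eta_\theta(t,u)\big)\,dt.$$

The clock is affine in $\theta$, with $\chi(t)\ge t/2$ and $|\partial_\theta\chi(t)|\le Ct$. Writing $\lambda=\ln(1/\gamma)$, we get $|\partial_\theta^k\gamma^\chi|\le(C\lambda t)^ke^{-\lambda t/2}$, which is bounded independently of $\gamma$. This gives property 3.

Now fix $\bar x\in K'$ and a relaxed control $\bar\mu$ with mean $\bar u$. Let $Y$ be the steering map of $(\bar x,\bar u)$. By compactness, it suffices to choose the test functions so that $X_{\bar x,\bar\mu}$ satisfies the hypothesis of Lemma 1, and $a+\eta_\theta(t,a)\in A$ for all $a\in A$ and $\theta\in\Theta$.

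Suppose $(\bar x,\bar u)$ is regular. The differences $b-\bar u$, with $b$ a control, span $L^\infty$. Choose controls $b_j$ such that the vectors $DY(0)(b_j-\bar u)$ are independent, and set $\psi_j=0$ and $\eta_j=b_j(t)-a$. Then $X_{\bar x,\bar\mu}(\theta)=Y(\sum\theta_j(b_j-\bar u))$, and $a+\eta_\theta\in A$ for $\theta\in[0,1/d]^d$.

Suppose it is singular, and hence folded. Choose free $w_1,\dots,w_d$ such that $Y(\sum\theta_jw_j)$ has a fold. For a probability measure $\nu$ on $A$ with mean $\bar a$, let

$$\Sigma(\nu)=\int\Big[(a-\bar a)(a-\bar a)^\top+\operatorname{diag}(1-a_i^2)\Big]\,d\nu(a).$$

If $\xi^\top\Sigma(\nu)\xi=0$ with $\xi\ne0$, then $\nu$-almost every $a$ satisfies $\xi\cdot a=\xi\cdot\bar a$, and $a_i=\pm1$ whenever $\xi_i\ne0$. So $\bar a$ is a convex combination of vertices lying on one hyperplane, and $\bar a\in\mathcal H$. By compactness, $\Sigma(\nu)^{-1}$ is bounded as long as $\bar a$ keeps a fixed positive distance from $\mathcal H$.

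Thus $w_j(t)=\Sigma(\bar\mu_t)\varphi_j(t)$ for bounded measurable $\varphi_j$. Set

$$\psi_j=\varphi_j(t)\cdot(a-\bar u(t)),\qquad\eta_j=\operatorname{diag}(1-a_i^2)\,\varphi_j(t).$$

Then $a+\eta_\theta\in A$ for all small $\theta$. At $\mu=\bar\mu$ we have $\int\sigma_\theta\,d\bar\mu_t=1$, and (4) gives

$$X_{\bar x,\bar\mu}(\theta)=Y\Big(\sum\theta_jw_j+Q(\theta)\Big)$$

with $Q$ homogeneous quadratic. The term $Q$ changes the second derivative at $0$ only by vectors in the range of $DY(0)$. Since the trajectory is singular, this range is the hyperplane spanned by the $DY(0)w_j$. So $X_{\bar x,\bar\mu}$ has a fold. ∎

### A. Consequences

Theorem 2 applies to $v$, and to every iterate of value iteration from step $\tau$ on. It has the following consequences, which are proved in the appendix.

**Corollary 1.** *For a nondegenerate system, $v$ has locally bounded variation. For $0<\alpha<1$, the set of points at which $v$ is not $\alpha$-Hölder has Hausdorff dimension at most $d-1+\alpha$. In discrete time, $q$ is differentiable at almost every $(x,a)$.*

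**Corollary 2.** *Consider a nondegenerate continuous-time system, and put $H(x,p,a)=pf(x,a)+r(x,a)$. For almost every $x$, every optimal control $u$ from $x$ satisfies the maximum principle in normal form:*

$$u(t)\in\arg\max_{a\in A}H(x(t),p(t),a)\ \text{ a.e.},\qquad\dot p=\ln(1/\gamma)\,p-\partial_xH,\qquad p(0)=Dv(x).$$

*If $\partial_a^2r$ is negative definite, then almost every state has exactly one optimal control.*

## IV. Sharpness and examples

### A. The average is needed

The exponent $\beta$ of [1] remains an obstruction at individual points, on an open set of systems.

**Proposition 2.** *Let $S=\mathbb R$, $m=1$ and $r=\arctan x$. Suppose that $\partial_x\Phi>L>1/\gamma$ and $\partial_a\Phi>0$ on $S\times A$. Then there are $x^*$ and $c>0$ with $v(x^*+h)-v(x^*)\ge ch^\beta$ for $0<h<1$.*

*Proof.* By monotonicity, $a\equiv1$ is optimal. Let $x^*$ be the fixed point of $\Phi(\cdot,1)$. Every term in the series for $v(x^*+h)-v(x^*)$ is nonnegative. The term with $n=\lceil\ln(1/h)/\ln L\rceil$ is at least $\gamma h^\beta(r(x^*+1)-r(x^*))$. ∎

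### B. Rough optimal value functions

Let $S=\mathbb R/\mathbb Z$, $\beta=\log_2(1/\gamma)$ and $\mathsf w(x)=\sum_{n\ge0}\gamma^n\cos(2\pi2^nx)$. By Hardy's theorem [22], $\mathsf w$ is $\beta$-Hölder and nowhere differentiable for $\gamma>\frac12$. For $\frac14<\gamma<\frac12$ it is $C^1$, and $\mathsf w'$ is nowhere Hölder with exponent above $\beta-1$.

**Proposition 3.** *Let $\gamma\ne\frac12$, $\Phi(x,a)=2x+b(a)$ and $r(x,a)=\varepsilon\cos2\pi x-c(a)$. Suppose that $c\ge|b|^{\min(\beta,1)}$ and that $c$ has a zero. Then $v=\varepsilon\mathsf w$ for small $\varepsilon>0$.*

*Proof.* For small $\varepsilon$ we have $\gamma\varepsilon(\mathsf w(2x+b(a))-\mathsf w(2x))\le c(a)$, with equality at the zero of $c$. So $\varepsilon\mathsf w$ solves Bellman's equation, whose bounded solution is unique. ∎

Four choices show the limits of Theorem 2.

- *No second derivative.* Take $b=a-1$, $c=1-a$ and $\frac14<\gamma<\frac12$. Every trajectory is regular, but $v'$ is nowhere differentiable. Its Hölder exponent tends to $0$ as $\gamma\uparrow\frac12$.
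- *Controllability is not enough.* For any $\gamma>\frac12$, take $c=a^2$ and $b=a^k$ with $k\ge2/\beta$ odd. The data are analytic and every state reaches every other in one step, yet $v$ is nowhere differentiable.
- *The reward cannot be merely $C^{1,\alpha}$ with $\alpha<1$.* Take $b=a^2$ and $c=|a|^{2\beta}$ with $\frac12<\beta<1$. The system is nondegenerate, and $v$ is nowhere differentiable.
- *Finitely many actions are not enough.* Take $b=a/4$, $c=a^2$ and $\gamma>\frac12$, and restrict the actions to $\{-1,0,1\}$. Again $v$ is nowhere differentiable.

## V. Genericity implies nondegeneracy

**Theorem 3.** *A generic discrete-time system is nondegenerate with horizon $6d^2$. A generic continuous-time system is nondegenerate with horizon $1$.*

Theorem 1 follows from Theorems 2 and 3 with $g=v$.

We use the multijet transversality theorem [23, Ch. II, §4] in its version with auxiliary parameters, which has the same proof. The unknowns are finitely many distinct points in the domain of the system, together with finitely many parameters. Impose on the jets at these points and on the parameters a condition that defines a submanifold, or a finite union of submanifolds. Call the number of unknowns minus the codimension the *count*. For a generic system, the solution set is empty if the count is negative, and countable if the count is zero. We apply this finitely many times. When the conditions are semialgebraic in the jets, we compute the codimension one group of variables at a time.

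### A. Discrete time

Write $z_n=(x_n,u_n)$, $F_n=\partial_x\Phi(z_n)$ and $G_n=\partial_a\Phi(z_n)$. For a covector $p=p_0$, put $p_{n+1}=p_nF_n^{-1}$. Differentiating the dynamics with the endpoint fixed gives

$$p\,DY(0)w=-\sum_np_{n+1}G_nw_n,\qquad p\,D^2Y(0)[w,w]=-\sum_np_{n+1}D^2\Phi(z_n)[(\xi_n,w_n),(\xi_n,w_n)].\tag{5}$$

Here $\xi_n$ is the first variation of $x_n$, which does not involve second derivatives of $\Phi$.

Suppose a trajectory of length $6d^2$ is *degenerate*, that is, neither regular nor folded. Then so is every block of consecutive steps. Indeed, restricting $Y$ to variations inside a block gives the steering map of that block, composed with a local diffeomorphism. If $3d$ distinct points $z_n$ occur, truncate the trajectory as soon as this happens.

Form the connected directed graph whose vertices are the distinct states and whose edges are the distinct $z_n$. Let it have $M\le3d$ edges and $M+1-c$ vertices, so that $c\ge0$ is its number of independent cycles. Let $k\le mM$ be the number of unsaturated action coordinates on these edges. There are finitely many patterns of coincidences and saturations, and we fix one.

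The edges provide $M(d+m)$ unknowns. Identifying their $2M$ endpoints imposes $d(M-1+c)$ equations, and the saturations impose $mM-k$. The count so far is

$$d(1-c)+k.\tag{6}$$

All further conditions concern derivatives of $\Phi$ at the edges.

*Step 1: there is at most one cycle.* Some $p\ne0$ annihilates $DY(0)$. Its direction adds $d-1$ unknowns. The relations $p_{n+1}G_n=0$, taken at the first occurrence of each edge, are $mM$ independent equations on the $G$'s. The count becomes

$$e=d(1-c)+k+d-1-mM\le2d-1-cd.$$

So $c\le1$.

*Step 2: $M<3d$.* Let $\mathcal F$ be the $k$-dimensional space of free variations supported on first occurrences. If $DY(0)|_{\mathcal F}$ has rank at most $d-2$, a second covector annihilates it. Taken modulo $p$ and scaling, this covector adds $d-2$ unknowns. It imposes $k$ further independent equations on the $G$'s.

Otherwise the rank is $d-1$. The quadratic form in (5) then vanishes on the kernel in $\mathcal F$, which has dimension $k-d+1$. Varying $\partial_a^2\Phi$ at the edges adds an arbitrary diagonal form on $\mathcal F$. Some $k-d+1$ coordinates are independent on the kernel, and so are their squares. We thus get at least $k-d+1$ further equations.

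In both cases the count is at most $e-(k-d+1)\le3d-2-mM$. This is negative for $M=3d$.

*Step 3: the trajectory contains $2d$ laps of a cycle.* By Step 2 there was no truncation, so some edge repeats. The unique cycle of the graph is therefore directed. Let $\ell\le M$ be its length. An edge outside it lies on no closed directed walk. Hence each such edge is used once, and the steps on the cycle are consecutive. Their number is at least $6d^2-(M-\ell)\ge2d\ell$.

*Step 4: such a block is not degenerate.* Replace the trajectory by $2d$ laps. Now $M=\ell$ and $c=1$, so (6) equals $k\le m\ell$. Let $\Pi=F_{\ell-1}\cdots F_0$. The columns of $DY(0)$ belonging to lap $j$ are those of lap $0$ multiplied by $\Pi^{-j}$. By Cayley–Hamilton, the range of $DY(0)$ is $\Pi$-invariant.

Let $P$ be its annihilator, of dimension $\kappa\ge1$. The choice of $P$ adds $\kappa(d-\kappa)$ unknowns, and its invariance imposes equally many equations on the $F$'s. It also imposes $\kappa m\ell$ equations on the $G$'s. The count is $k-\kappa m\ell$. So $\kappa=1$, all variations are free, and the count is zero.

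Write $P=\mathbb Rp$ and $p\Pi^{-1}=\mu p$, where $\mu\ne0$. Consider the variations $(\omega_0,\dots,\omega_{2d-1})$ of the first action coordinate at the first step of each lap. Those in $\ker DY(0)$ form a subspace of dimension at least $d+1$. Varying $\partial_{a_1}^2\Phi(z_0)$ adds to the form in (5) an arbitrary multiple of $\sum_j\mu^j\omega_j^2$. This is a nondegenerate form on $\mathbb R^{2d}$, so it cannot vanish on that subspace. Degeneracy therefore imposes at least one more equation, and the count is negative. ∎

### B. Continuous time

If $d=1$, then generically $f_1$ has isolated zeros, none shared with $f_0$, and there are no singular trajectories. Assume $d\ge2$.

Let $\phi_t$ be the flow of the control $u$, and put $f_i^t=(D\phi_t)^{-1}f_i\circ\phi_t$. Then $Y(w)=z(0)$, where $\dot z=\sum_{i\ge1}w_i(t)f_i^t(z)$ and $z(1)=x$. Picard iteration gives

$$DY(0)w=-\int_0^1\sum_{i\ge1}w_i(t)f_i^t(x)\,dt.\tag{7}$$

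If only $w_1$ is nonzero, it also gives

$$D^2Y(0)[w,w]=2\iint_{s<t}w_1(s)w_1(t)\,Df_1^s(x)f_1^t(x)\,ds\,dt.\tag{8}$$

Put $H_i(x,p)=pf_i(x)$. By (7), the trajectory is singular exactly when

$$\dot x=f(x,u),\qquad\dot p=-p\,\partial_xf(x,u)\tag{9}$$

has a solution with $p\ne0$ along which $H_1=\dots=H_m=0$. We call such a solution a *singular lift*.

**Lemma 3.** *A generic system has the following property. Let $(x(t),p(t))$ be a singular lift, and let $\zeta(t)\in\mathbb R^{2d}$ solve the linearization of (9) along it, with $u$ fixed. For almost every $t$ with $\dot x(t)\ne0$:*

*(a) $u(t)\notin\mathcal H$;*

*(b) if $dH_1(\zeta(t))=0$, then $\zeta(t)\in\operatorname{span}\{(\dot x(t),\dot p(t)),\,(0,p(t))\}$.*

*Proof.* We first exclude polynomial controls that violate the statement to high order, and then reduce measurable controls to that case.

*Polynomial controls.* Let $n=4d+1$. Take as unknowns the initial values $(x,p,\zeta)$ and a polynomial $b(s)\in\mathbb R^m$ of degree below $n$, with $p\ne0$ and $f(x,b(0))\ne0$. These are $4d+mn$ unknowns. Solve (9) and its linearization with control $b$. Impose $H_i=O(s^n)$ for $1\le i\le m$, together with one of the following:

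- (a′) $b$ takes values in a given hyperplane of $\mathcal H$.
- (b′) $dH_1(\zeta(s))=O(s^n)$, and $\zeta(0)$ lies outside the span in (b).

These are $mn+n$ equations on the unknowns and a finite jet of the $f_i$. We show that they are independent, so that generically they have no solution.

Choose a smooth function $\varsigma$ near $x$ with $\varsigma(x(s))=s$, and a vector $\nu$ with $p(0)\nu=1$. For a vector field $\varphi$ and $0\le j<n$, consider the perturbation

$$f_i\mapsto f_i+\varepsilon\varsigma^j\varphi,\qquad f_0\mapsto f_0-\varepsilon\,b_i(\varsigma)\,\varsigma^j\varphi.$$

It changes the Hamiltonian $pf(x,b(s))$ of (9) by

$$\varepsilon\,\big(b_i(s)-b_i(\varsigma(x))\big)\,\varsigma(x)^j\,p\varphi(x).\tag{10}$$

First take $\varphi=\nu$. Then $x(s)$ is unchanged, and $p(s)$ changes by $O(\varepsilon s^{j+1})$. Modulo terms of that order, $H_i$ changes by $\varepsilon s^j$ and the other $H_l$ do not change. By triangularity, the first $mn$ equations are independent as conditions on the jet. This settles (a′), whose equations involve only $b$.

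For (b′), choose a covector on $\mathbb R^{2d}$ that annihilates the span in (b) at $s=0$, but not $\zeta(0)$. Since $p\ne0$, it is the differential $(pD\varphi,\varphi)$ of $p\varphi(x)$ at the initial point, for some $\varphi$. The two annihilation conditions say that $p(s)\varphi(x(s))=O(s^2)$. Subtract from $\varphi$ the field $\alpha(\varsigma)\nu$, where $\alpha(s)=p(s)\varphi(x(s))/(p(s)\nu)$. This preserves the differential and makes $p(s)\varphi(x(s))$ vanish identically.

Use this $\varphi$ with $i=1$. Two factors of (10) vanish along the lift. Hence the lift, and all the $H_l$ with $l\ge1$ along it, are unchanged. The Hessian of (10) along the lift is $O(\varepsilon s^j)$, so $\zeta(s)$ changes by $O(\varepsilon s^{j+1})$. Thus $dH_1(\zeta(s))$ changes, to leading order, by a nonzero multiple of $\varepsilon s^j$. The last $n$ equations are therefore independent of each other and of the first $mn$.

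*Measurable controls.* Let $y(t)$ be the countable family consisting of the components of $p(t)$, of $\zeta(t)$, and of all partial derivatives of the $f_i$ (order zero included) at $x(t)$. These Lipschitz functions satisfy

$$\dot y_k=P_k(y,u),\tag{11}$$

where the $P_k$ are polynomials with rational coefficients that do not depend on the control.

The zeros of a function at which it has a nonzero derivative are countable. So almost every $t_0$ has two properties. First, (11) holds at $t_0$. Second, $P(y(t_0))=0$ implies $\frac{d}{dt}P(y(t))|_{t_0}=0$ for every rational polynomial $P$. For such $t_0$, the rule

$$\mathfrak d\big(P(y(t_0))\big)=\tfrac{d}{dt}P(y(t))\big|_{t_0}$$

is a well-defined derivation from the subring $\mathbb Q[y(t_0)]\subset\mathbb R$ to $\mathbb R$. Derivations extend to arbitrary field extensions in characteristic zero [24, Ch. VIII, §5]. So $\mathfrak d$ extends to a derivation of $\mathbb R$.

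The Taylor map $\mathcal T(c)=\sum_j\mathfrak d^j(c)s^j/j!$ is a ring homomorphism from $\mathbb R$ to $\mathbb R[[s]]$. It fixes $\mathbb Q$ and satisfies $\frac{d}{ds}\mathcal T(c)=\mathcal T(\mathfrak dc)$. Therefore $\mathcal T(y(t_0))$ is a formal solution of (11) with control $\mathcal T(u(t_0))$. These series satisfy every rational polynomial relation that $y(t_0)$ and $u(t_0)$ satisfy.

Let $b$ be the truncation of $\mathcal T(u(t_0))$ below degree $n$. Solve (9) and its linearization with control $b$, starting from the data at $t_0$. Equation (11) determines Taylor coefficients recursively, so this solution agrees with the formal one modulo $s^n$. The relations $H_i=0$ and $dH_1(\zeta)=0$ are rational, and so are the hyperplanes of $\mathcal H$. If $\dot x(t_0)\ne0$, a failure of (a) or (b) at $t_0$ would thus give one of the polynomial solutions already excluded. ∎

Equilibria require a separate count.

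**Lemma 4.** *For a generic system, every singular trajectory with $x(t)\equiv x$ has a constant control $a\notin\mathcal H$. The annihilator of the range of $DY(0)$ is a line $\mathbb Rp$, invariant under $\partial_xf(x,a)$, and $p\,[[f(\cdot,a),f_1],f_1](x)\ne0$.*

*Proof.* Let $N=\operatorname{span}\{f_1(x),\dots,f_m(x)\}$ have dimension $\rho$, and put $k=m-\rho$ and $l=d-\rho\ge1$. If $k=0$, the equation $f(x,u(t))=0$ determines $u$.

Let $k\ge1$. For almost every $t$, the triple $(x,a,[p])=(x,u(t),[p(t)])$ satisfies

$$\dim N=\rho,\qquad f(x,a)=0,\qquad pN=0,\qquad p\,\partial_xf(x,a)N=0.$$

There are $2d+m-1$ unknowns and $kl+d+2\rho$ equations. The count is $-(k-1)(l-1)\le0$, so there are countably many such triples. One of them is attained on a set of times of positive measure, which forces $p\,\partial_xf(x,a)\in\mathbb Rp$. This imposes $l-1$ more equations, so $l=1$. Now $[p]$ is determined by $x$, and the possible values of $a$ form a countable affine space. Again $u$ is constant.

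Put $F=\partial_xf(x,a)$. Since $f_i^t(x)=e^{-tF}f_i(x)$, the annihilator $P$ of the range of $DY(0)$ is $F$-invariant. Let $\kappa\ge1$ be its dimension. The triple $(x,a,P)$ provides $d+m+\kappa(d-\kappa)$ unknowns. There are $d$ equations on $f_0(x)$, $\kappa(d-\kappa)$ on $Df_0(x)$, and $\kappa m$ on $f_1(x),\dots,f_m(x)$. So $\kappa=1$ and the count is zero.

No further independent equation can hold. This excludes $a\in\mathcal H$ and, as $d\ge2$, also $f_1(x)=0$. It then excludes the vanishing of the stated bracket, which depends on $D^2f_0(x)$ through $pD^2f_0(x)[f_1,f_1]$. ∎

*Proof of Theorem 3 in continuous time.* Let $(x,u)$ be singular, with a singular lift starting at $(x,p)$. We show that it is folded. By Lemmas 3(a) and 4, there is a set $E$ of positive measure on which $u$ keeps a positive distance from $\mathcal H$. We take $E=[0,1]$ if the trajectory is constant, and require $\dot x\ne0$ on $E$ otherwise. Variations supported in $E$ are free.

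*The rank on these variations is $d-1$.* For a constant trajectory this is Lemma 4. Otherwise, let $p'$ annihilate their image, and transport it by the second equation in (9). Then $\zeta=(0,p'(t))$ solves the linearization, and $dH_1(\zeta)=0$ almost everywhere on $E$. By Lemma 3(b), $p'$ is a multiple of $p$.

*The second derivative does not vanish on the kernel.* Suppose that $pD^2Y(0)$ vanishes there. Then its symmetric bilinear form has finite rank on the variations supported in $E$. By (8), the integral kernel of this form in the first action coordinate is

$$pDf_1^tf_1^s+\mathbf 1_{s<t}\,\kappa(s,t),\qquad\kappa(s,t)=pDf_1^sf_1^t-pDf_1^tf_1^s,$$

with all fields evaluated at $x$. The first term has rank at most $d$. So $\mathbf 1_{s<t}\kappa$ has finite rank on $E\times E$.

Split $E$ into consecutive pieces of positive measure, more numerous than this rank. The kernel $\mathbf 1_{s<t}\kappa$ is block triangular, so one diagonal block vanishes. Let $E'$ be the set of density points in that piece. By continuity and antisymmetry, $\kappa=0$ on $E'\times E'$.

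If the trajectory is constant, differentiate $\kappa(s,t)=p[f_1^t,f_1^s](x)$ in $t$ at $t=s\in E'$. This gives $p(s)[[f(\cdot,a),f_1],f_1](x)=0$, contradicting Lemma 4.

Otherwise, let $\omega_t$ be the differential of $pf_1^t(x)$ with respect to $(x,p)$. Then $\omega_t(\zeta(0))=dH_1(\zeta(t))$, and $\kappa(s,t)$ is, up to sign, the symplectic product of $\omega_s$ and $\omega_t$. The $\omega_t$ with $t\in E'$ therefore span an isotropic subspace, and their common kernel $Z$ has dimension at least $d$. Apply Lemma 3(b) to a basis of $Z$. For almost every $t\in E'$, the linearized flow maps $Z$ into the plane spanned by $(\dot x,\dot p)$ and $(0,p)$. This is impossible for $d\ge3$.

If $d=2$, then $Z$ is Lagrangian, and hence so is that plane. This means $p(t)\dot x(t)=0$, so $f_0$, $f_1$ and $\dot x$ are parallel almost everywhere on $E'$. Generically the zeros of $f_1$ are isolated, so $\dot x$ is a nonzero multiple of $f_1$ almost everywhere on $E'$. Let $\Delta=\det(f_0,f_1)$. Differentiating $\Delta(x(t))=0$ twice on $E'$ gives a point at which $f_1\ne0$, while $\Delta$ and its first two derivatives along $f_1$ vanish. These are three independent equations on the jet of $f_0$ in two unknowns, so generically there is no such point. ∎

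## VI. Conclusion

The value of a fixed smooth policy can be nowhere differentiable once $\gamma L>1$. We have shown that, for generic systems, this does not happen to the optimal value. It is differentiable almost everywhere and Lipschitz on average, for all $C^2$ rewards and all discount factors at once. The proof shows that the Bellman operator turns every bounded function, locally, into a maximum of finitely many functions that are monotone up to a linear term.

The exceptional set is null for Lebesgue measure, but optimal trajectories may enter it, as the fixed point in Proposition 2 shows. We have not treated random systems, or generic discrete-time systems with critical points. Proposition 1 covers one system with a critical point by a direct argument.

## Appendix

*Proof of Corollary 1.* Theorem 2 gives $\int_K|v(x+h)-v(x)|\,dx\le C|h|$ for every compact $K$, which characterizes locally bounded variation.

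If $W_v(x,\delta)\ge\delta^\alpha$, then $W_v(\cdot,2\delta)\ge\delta^\alpha$ on $B(x,\delta/2)$. So a $\delta$-separated set of such points in $K$ has at most $C\delta^{1-d-\alpha}$ elements, and all such points are covered by that many balls of radius $\delta$. A point at which $v$ is not $\alpha$-Hölder is of this kind for infinitely many dyadic $\delta$. Summing over the scales gives the dimension bound.

Finally, $\Phi$ is a submersion on $S\times A$, so preimages of null sets are null. This gives the claim about $q$. ∎

*Proof of Corollary 2.* Let $v$ be differentiable at $x$, let $u$ be optimal, and define $p$ by the stated equation. Fix a Lebesgue point $t>0$ of $u$ and an action $b$. Replace $u$ by $b$ on $[t-\varepsilon,t]$ and solve backward from $x(t)$. Let $x^\varepsilon$ be the resulting initial state, and let $R^\varepsilon$ be the discounted reward on $[0,t]$. Then

$$R^\varepsilon-v(x^\varepsilon)\le-\gamma^tv(x(t)),$$

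with equality at $\varepsilon=0$.

The first variation of the state satisfies $\dot\xi=\partial_xf\,\xi$ and $\xi(t)=f(x(t),u(t))-f(x(t),b)$. Moreover, $\frac{d}{ds}(\gamma^sp\xi)=-\gamma^s\partial_xr\,\xi$. The right derivative of $R^\varepsilon-v(x^\varepsilon)$ at $0$ is therefore

$$\gamma^t\big[H(x(t),p(t),b)-H(x(t),p(t),u(t))\big],$$

and it must be nonpositive.

If $\partial_a^2r$ is negative definite, the maximizer of $H$ over $A$ is unique and locally Lipschitz in $(x,p)$. So $(x(t),p(t))$ solves a locally Lipschitz differential equation with initial value $(x,Dv(x))$, which gives uniqueness. Existence follows because the controls are weak-$*$ compact and, by concavity in $a$, the total reward is upper semicontinuous. ∎
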